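# Optimal Rates of Convergence for Derivatives in Tensor Sobolev Space Regression: Arbitrary Norms and the Failure of Adaptation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a regression function on $[0,1]^d$ whose derivative of order $p_i$ in the $i$-th variable is bounded in $L_{r_i}$. A partial derivative $D^mf$ is to be estimated in $L_q$ from a random sample. For every $m$ and all $r_i,q\in[1,\infty]$, we decide whether uniformly consistent estimation is possible and, when it is, find the optimal rate with its exact logarithmic factor. The function may be unbounded, the design density is unknown, and the errors need only a bounded variance. We also show that the optimal rate cannot in general be attained without knowledge of the $p_i$, even in $L_2$ with normal errors.

**KEYWORDS:** Regression, partial derivative, anisotropic Sobolev space, optimal rate of convergence, adaptation.

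## 1. INTRODUCTION.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with $X\in[0,1]^d$ and $E(Y|X)=f(X)$. Stone (1982) found the optimal rates for estimating a derivative $D^mf$ when $f$ is equally smooth in all directions. Koo (1992) treated the tensor Sobolev space, in which $f$ has $p_i$ square integrable derivatives in the $i$-th variable. His optimal rate in $L_2$ is $n^{-\gamma}$, where $\gamma=(1-\sum m_i/p_i)/(2+\sum 1/p_i)$.

A second rate appears when smoothness and loss are measured in different norms, as Nemirovskii (1985) showed for isotropic Sobolev classes. Kerkyacharian, Lepski and Picard (2001, 2008) allowed a different norm in each direction. Lepski (2015) removed their restrictions on the parameters, found the condition for consistency and constructed adaptive estimators. These anisotropic results concern $f$ itself, over Nikol'skii classes in Gaussian white noise, and a logarithmic gap remains on the boundary between the two rates. Lepski (2016) studied partial derivatives of a density, with adaptation over anisotropic classes when $m_1=\dots=m_d$.

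For sampled data, recent results cover particular families of classes. Hu, Green and Tibshirani (2022) obtained the $L_2$ rate, up to logarithms, for bounded functions of bounded variation. DeVore et al. (2025) treated isotropic Besov classes of continuous functions, and Krieg, Novak and Sonnleitner (2022) treated noiseless random samples from isotropic Sobolev classes. See also Yang and Fan (2026) for estimation of $f$ over anisotropic Besov classes, and Hou and Li (2026) for derivatives over Hölder classes.

This paper determines the optimal rate over tensor Sobolev spaces for all derivatives, all directional norms and all $L_q$ losses, under Koo's three conditions on the distribution. The bounds match up to constants everywhere, including the boundary between the two rates and the endpoints $r_i=1$ and $r_i=\infty$. To our knowledge the rate for derivatives was not known in this generality. It cannot be read off from the white noise model: for classes of unbounded functions, regression can be slower by a power of $n$. We also prove that an unknown design can make adaptation to $p$ cost a power of $n$, already in Koo's setting.

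Several tools are borrowed. Our estimator takes medians over blocks, as in Nemirovsky and Yudin (1983). It combines scales by a variant of the methods of Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Nemirovski (1997). The main approximation lemma uses random interpolation nodes, as in Heinrich (2009), a counting argument in the spirit of Cohen et al. (2003), and the truncation of Stein and Weiss (1969) for weak type bounds. Perturbing the design and the regression function by the same random signs is an idea of Robins et al. (2009).

Section 2 contains the estimator and the theorems, which are proved in Section 3. The approximation lemmas are proved in the Appendix.

## 2. OPTIMAL RATES OF CONVERGENCE.

Write $\mathcal D=[0,1]^d$, $\|\cdot\|_q$ for the norm of $L_q(\mathcal D)$, and $|B|$ for the Lebesgue measure of a set $B$. Let $D_i=\partial/\partial x_i$ and $D^m=D_1^{m_1}\cdots D_d^{m_d}$ be weak derivatives, and put $|m|=\sum m_i$. In the terminology of Stone (1982), $\{\delta_n\}$ is a *lower rate of convergence* if

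$$\lim_{c\to0}\liminf_n\inf_{\widehat T_n}\sup_{f\in\mathcal F}P_f\big(\|\widehat T_n-D^mf\|_q\ge c\delta_n\big)=1,$$

and it is *achieved* by estimators $\widehat T_n$ if

$$\lim_{c\to\infty}\limsup_n\sup_{f\in\mathcal F}P_f\big(\|\widehat T_n-D^mf\|_q\ge c\delta_n\big)=0.$$

A lower rate that is achieved is *optimal*.

**Tensor Sobolev space.** *For positive integers $p_1,\dots,p_d$ and $r_0,r_1,\dots,r_d\in[1,\infty]$, let $\mathcal F$ consist of the functions with*

$$\|f\|_{r_0}+\sum_{i=1}^d\|D_i^{p_i}f\|_{r_i}\le1.$$

Any other radius reduces to this one by rescaling $Y$. Koo's setting is $r_0=\dots=r_d=q=2$.

Given $X=x$, the response has a law $P_{x,f(x)}$ with mean $f(x)$. Let $K$ denote Kullback–Leibler information. We use Koo's conditions, with a constant $C_0\ge1$.

**(i)** $K(P_{x,t},P_{x,t'})\le C_0(t-t')^2$.

**(ii)** $X$ has a density $g$ on $\mathcal D$ with $C_0^{-1}\le g\le C_0$.

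**(iii)** $\mathrm{Var}(Y|X=x)\le C_0$.

Set

$$S=\sum_{i=1}^d\frac1{p_i},\qquad\kappa=\sum_{i=1}^d\frac{m_i}{p_i},\qquad\gamma=\frac{1-\kappa}{2+S}.$$

With $t_+=\max(t,0)$, define

$$\alpha=\max\Big\{\theta\le\frac1{r_0}:\ \sum_{i=1}^d\frac{(1/r_i-\theta)_+}{p_i}\ge1\Big\},\qquad\nu_i=\frac{(1/r_i-\alpha)_+}{p_i},$$

$$\nu=\sum_{i=1}^d\nu_i,\qquad\lambda=\alpha+\sum_{i=1}^dm_i\nu_i,\qquad\gamma'=\frac{1/q-\lambda}{\nu+2(-\alpha)_+}.$$

Then $\alpha<1$ and $\nu\ge1$, and either $\nu=1$ or $\alpha=1/r_0$. The rate is

$$\psi_n=\begin{cases}\max\{n^{-\gamma},\ (n^{-1}\log n)^{\gamma'}\},&\alpha\le0,\\[2pt] \max\{n^{-\gamma},\ n^{-\gamma'}\},&\alpha>0.\end{cases}$$

**Theorem 1.** *Assume (i) and let $1\le q\le\infty$. If $\kappa<1$ and $\lambda<1/q$, then $\{\psi_n\}$ is a lower rate of convergence. Otherwise the constant sequence $1$ is a lower rate, so no estimator is uniformly consistent. Both assertions hold already over the infinitely differentiable members of $\mathcal F$.*

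We now construct the estimator, for $\kappa<1$ and large $n$. It has two tuning constants $L,L'\ge1$.

*Scales.* For $A>0$ and an integer $j\ge0$, put

$$h_i(A,j)=\min\{1,(A2^{-j/r_i})^{1/p_i}\},\qquad V(A,j)=\prod_ih_i,\qquad a(A,j)=A\prod_ih_i^{-m_i}.$$

The $h_i$ are the widths that $\mathcal F$ permits for bumps of height $A$ filling a set of measure $2^{-j}$. In particular,

$$h_i(2^{\alpha j},j)=2^{-\nu_ij},\qquad V(2^{\alpha j},j)=2^{-\nu j},\qquad a(2^{\alpha j},j)=2^{\lambda j}.\tag{2.1}$$

Let $A_0=n^{-1/(2+S)}$ and $\Lambda=\sum_{i=1}^d1/(p_ir_i)$. If $\alpha\le0$, let $J$ be the largest integer with $(J+1)2^{(\nu-2\alpha)J}\le n$, and for $0\le j\le J$ put

$$A_j=\Big(\frac{(j+1)2^{\Lambda j}}n\Big)^{1/(2+S)},\qquad k_j=j+1,\qquad n_j=\Big\lfloor\frac n{6k_j}\Big\rfloor.$$

If $\alpha>0$, let $J$ be the largest integer with $2^{\nu J}\le n$, and for $0\le j\le J$ put

$$A_j=A_0^{1-j/J}2^{\alpha j},\qquad k_j=\lceil2/\alpha\rceil,\qquad n_j=\Big\lfloor\frac n{24k_j(1+\min(j,J-j))^2}\Big\rfloor.$$

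For $j>J$ put $A_j=2^{\alpha j}$. Write $h_{ij},V_j,a_j$ for the values of $h_i,V,a$ at $(A_j,j)$. Let $\mathcal G_j$ be the partition of $\mathcal D$ into congruent dyadic rectangles, or *cells*, whose $i$-th side $\eta_{ij}$ is the least power of $2$ not below $\min(1,Lh_{ij})$. Thus $h_{ij}\le\eta_{ij}\le2Lh_{ij}$.

*Local fits.* Level $j\le J$ uses $6k_j$ disjoint blocks of $n_j$ observations. If $\alpha>0$, blocks of different levels are also taken disjoint, which is possible because $\sum_j6k_jn_j\le n$.

Let $\Pi$ be the space of polynomials of degree less than $p_i$ in each $x_i$. For $R\in\mathcal G_j$, let $\phi$ be the vector of tensor Legendre polynomials spanning $\Pi$, orthonormal for the uniform distribution on $R$ and set to zero off $R$. Its first entry is $1_R$. For a given block, write

$$[u]=\frac1{n_j|R|}\sum_{l\in\text{block}}u(X_l,Y_l),\qquad\Gamma=[\phi\phi^T].$$

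The block is *irregular* for $R$ if $\Gamma$ has an eigenvalue outside $[(2C_0)^{-1},2C_0]$. Its fit $\widehat\pi$ is then $0$. Otherwise its fit is the least squares polynomial $\widehat\pi=\phi^T\Gamma^{-1}[\phi Y]$. For $x\in R$, let $M_j(x)$ be the lower median of the $6k_j$ values $D^m\widehat\pi(x)$. Call $R$ *idle* if at least $k_j$ blocks are irregular for it.

We speak of *Case I* when $\alpha\le0$ and $\nu=1$, and of *Case II* otherwise. In Case II the last level is modified: we put $M_J=0$ and declare no cell of $\mathcal G_J$ idle.

*Combination.* Put $b_j=L'a_j$. Let $I_j(x)$ be the real line if $x$ lies in an idle cell of $\mathcal G_j$, and $[M_j(x)-b_j,M_j(x)+b_j]$ otherwise. Starting from $\widehat T^{(-1)}=0$, let $\widehat T^{(j)}(x)$ be the point of $I_j(x)$ nearest to $\widehat T^{(j-1)}(x)$. The estimator is $\widehat T_n=\widehat T^{(J)}$.

**Theorem 2.** *Let $\kappa<1$. There are $L,L'$, depending only on $p,r,m,C_0$, such that $\widehat T_n$ achieves $\{\psi_n\}$ for every $q\in[1,\infty]$ with $\lambda<1/q$. This holds uniformly over all distributions satisfying (ii) and (iii). Hence $\{\psi_n\}$ is the optimal rate under (i)–(iii).*

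The estimator uses neither $q$ nor $g$, but it does use $p$. In general this is unavoidable. In the next theorem $r_0=\dots=r_d=q=2$, and we write $\mathcal F_p,\gamma_p$ to show the dependence on $p$.

**Theorem 3.** *Let $s$ be the number of nonzero $m_i$, and suppose that*

$$|m|\ge2,\qquad d-s>2+\frac{2s}{|m|+1}.$$

*Let $Y-f(X)$ be standard normal and independent of $X$. There are $\epsilon>0$ and $p,p'$ with $\gamma_p,\gamma_{p'}>0$ such that*

$$\liminf_n\inf_{\widehat T_n}\max_{\pi\in\{p,p'\}}\ \sup_{f\in\mathcal F_\pi}\ \sup_{1/2\le g\le3/2}P_{f,g}\big(\|\widehat T_n-D^mf\|_2\ge n^{-\gamma_\pi+\epsilon}\big)\ge\frac12.$$

The three theorems are proved in Section 3.

**Remark 1.** For Koo's class, with all $r_i=2$, we have $\alpha=1/2-1/S$ and

$$\gamma'=\frac{1-\kappa-S(1/2-1/q)}{\max(2,S)}.$$

At $q=2$ this exceeds $\gamma$, which recovers his rate. For $p=(1,1,1)$, $m=0$ and $q=4$, the optimal rate is $n^{-1/12}$, whereas the white noise exponent in Lepski (2015) is $1/8$. When $m=0$ and $\alpha<0$, our exponents agree with the white noise ones.

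**Remark 2.** Derivatives with the same $\gamma$ can behave very differently. Take $d=2$, $p=(2,2)$, $r_1=1$ and $r_2=\infty$, so that $\gamma=1/6$ for both first derivatives. Then $D_2f$ has rate $n^{-1/6}$ for every $q<12$. But $D_1f$ has rate $(n^{-1}\log n)^{1/8}$ in $L_2$, and it has no uniformly consistent estimator in $L_4$.

**Remark 3.** Theorem 3 applies to $\partial^2f/\partial x_1^2$ in every dimension $d\ge4$. We do not claim that its condition on $m$ and $d$ is necessary, and we do not determine the best $\epsilon$.

## 3. PROOF

The letters $c,C$ denote positive constants that do not depend on $n$, $j$, $f$ or the distribution beyond $C_0$. We write $u\asymp v$ if $cv\le u\le Cv$. By the choice of $J$,

$$\psi_n\asymp\max\{n^{-\gamma},\ 2^{(\lambda-1/q)J}\}.\tag{3.1}$$

**Fano's Lemma** [see Duchi and Wainwright (2013)]. Let $\tau$ be uniform on a finite metric space in which every closed ball of radius $t$ has probability at most $\beta<1$. Let $I$ be the mutual information between $\tau$ and the data. Then any estimator lies within distance $t$ of $\tau$ with probability at most $(I+\log2)/\log(1/\beta)$.

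**Lemma 3.1.** Assume (i). Let $A$ and $j$ depend on $n$, and let $h_i,V,a$ be evaluated at $(A,j)$. Suppose that $m_i<p_i$ whenever $h_i=1$, and that

$$A\le2^{j/r_0},\qquad V<1,\qquad V\le2^{-j},\qquad nV\min(A^2,j+1)\le C(j+1).$$

Then $\{2^{-j/q}a\}$ is a lower rate of convergence.

**Proof.** Fix a power of two $\rho\le1/16$. Call direction $i$ *short* if $h_i<1$; at least one direction is short. Let $\ell_i$ be the power of two in $(\rho h_i/2,\rho h_i]$ for short $i$, and let $\ell_i=1$ otherwise. Partition $\mathcal D$ into cells with sides $\ell_i$. Their volume $W$ is at most $\rho V$.

Take a nonzero $\Psi\in C_c^\infty(0,1)$ with $|\Psi|\le1$. For the cell $R$ with lower corner $y$, put

$$\varphi_R(x)=\prod_{i\text{ short}}\Psi\Big(\frac{x_i-y_i}{\ell_i}\Big)\prod_{i\text{ not short}}x_i^{m_i}.$$

Let $G=2^j/\rho$. Then $N=1/(GW)$ is a power of two and is at least $1$. Divide the cells into $N$ groups of $G$ cells. Let $\tau=(\tau_1,\dots,\tau_N)$ choose one cell from each group, uniformly and independently, and set

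$$f_\tau=c_\rho A\sum_{v=1}^N\varphi_{\tau_v}.$$

The chosen cells have total measure $1/G\le2^{-j}$. Hence $\|f_\tau\|_{r_0}\le c_\rho$, and $\|D_i^{p_i}f_\tau\|_{r_i}\le Cc_\rho\rho^{-p_i}$ for short $i$. In the other directions $D_i^{p_i}f_\tau=0$. So $f_\tau\in\mathcal F$ for a small constant $c_\rho\le1$. If $\tau$ and $\tau'$ differ in more than $N/2$ places, then

$$\|D^mf_\tau-D^mf_{\tau'}\|_q\ge c\,c_\rho\,a\,(NW/2)^{1/q}\ge c'_\rho2^{-j/q}a.\tag{3.2}$$

The observations are independent given $\tau$, and $X$ is independent of $\tau$, so $I\le nI(\tau;Y|X)$. We bound the last quantity in two ways. By (i),

$$I(\tau;Y|X=x)\le EK(P_{x,f_\tau(x)},P_{x,0})\le C_0A^2/G.$$

Also, given $X=x$, the law of $Y$ depends on $\tau$ only through whether the cell containing $x$ is chosen. This event has probability $1/G$, so its indicator has entropy at most $G^{-1}\log(eG)$. Since $n/G=nWN\le\rho nVN$ and $\log G\ge c(j+1)$, we obtain

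$$I\le C\rho N\,nV\min(A^2,\log G)\le C\rho N\log G,$$

with $C$ independent of $\rho$.

A Hamming ball of radius $N/2$ has probability at most $2^NG^{-N/2}\le G^{-N/4}$. Given $\widehat T_n$, let $\widehat\tau$ minimize $\|\widehat T_n-D^mf_t\|_q$ over $t$. By Fano's Lemma and (3.2),

$$P\big(\|\widehat T_n-D^mf_\tau\|_q<\tfrac12c'_\rho2^{-j/q}a\big)\le C\rho+\frac{4\log2}{\log(1/\rho)}.$$

The right side tends to $0$ with $\rho$. ∎

**Proof of Theorem 1.** Apply Lemma 3.1 to $(A_0,0)$. All directions are short and $nVA_0^2=1$, so $n^{-\gamma}$ is a lower rate. This settles the case $\kappa\ge1$.

If $\kappa<1$, apply the lemma also to $(2^{\alpha J},J)$. By (2.1), $V=2^{-\nu J}\le2^{-J}$. By the maximality of $J$, we have $nVA^2\le C(J+1)$ if $\alpha\le0$, and $nV\le C$ if $\alpha>0$. Hence $2^{(\lambda-1/q)J}$ is a lower rate. It is at least $1$ if $\lambda\ge1/q$. Otherwise (3.1) gives the assertion. ∎

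For the upper bound, let $\kappa<1$ and let $n$ be large.

**Lemma 3.2.** The following hold, with constants independent of $L$.

(a) $A_j\le2^{\alpha j}$ for all $j$. For $j\ge J$, $A_j\asymp2^{\alpha j}$, $h_{ij}\asymp2^{-\nu_ij}$ and $a_j\asymp2^{\lambda j}$.

(b) $a_0\le\dots\le a_J$, and $a_j\le C2^{j/q}\psi_n$ for $j\le J$.

(c) $\max_{j\le J}V_j\to0$. For $j\le J$, $n_jV_j\ge c$ and $n_jV_jA_j^2\ge c2^{\alpha_+j}$.

(d) If $r_i=1$, then $\sum_{j\le l}2^jh_{ij}\le C2^lh_{il}$ for $l\le J$.

**Proof.** Part (a) follows from the definitions and (2.1). The sequence $A_0,\dots,A_J$ increases. Since $\kappa<1$, the function $a(A,j)$ is nondecreasing in both arguments. This gives the first assertion of (b).

Let $\alpha\le0$ and $j\le J$. Then $A_j\le1$, so $V_j=A_j^S2^{-\Lambda j}$ and $nV_jA_j^2=j+1$. It follows that $nV_j\ge j+1$ and $V_j^{1+2/S}\le(J+1)/n$, which proves (c). Moreover $2^{-j/q}a_j=\{(j+1)/n\}^\gamma2^{\omega j}$ for a constant $\omega$. This is at most $Cn^{-\gamma}$ if $\omega<0$, and is largest at $j=J$ otherwise. So (b) follows from (3.1).

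Let $\alpha>0$. On $[0,J]$ the function $\log A_j$ is affine in $j$, so $\log a_j$ is convex and $\log V_j$ is concave. Convexity and (3.1) give (b). Since $nV_0=A_0^{-2}$ and $nV_J\ge1$, concavity gives

$$nV_j\ge A_0^{-2(1-j/J)}\ge2^{2(J-j)/(2+S)},\qquad nV_jA_j^2\ge2^{2\alpha j}.$$

These imply the two inequalities in (c). For any $i$ with $\nu_i>0$, we have $h_{ij}^{p_i}\le\max(A_0,2^{-\nu_ip_iJ})\to0$, which completes (c).

If $r_i=1$, then $\Lambda>0$ and $2^jh_{ij}=2^{j(1-1/p_i)}A_j^{1/p_i}$. For $j<J$, the ratio $A_{j+1}/A_j$ is at least $2^{\Lambda/(2+S)}$ when $\alpha\le0$, and at least $2^\alpha$ when $\alpha>0$. This proves (d). ∎

Let $\langle u\rangle_j(x)$ be the Lebesgue mean of $u$ over the cell of $\mathcal G_j$ containing $x$. Let $Q_j$ be the orthogonal projection onto $\Pi$ on each cell, with respect to Lebesgue measure; it is defined on $L_1$. Piecewise polynomials are differentiated cell by cell.

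**Lemma 3.3.** There is a constant $C_1$ with the following property. For $f\in\mathcal F$, put

$$B_j=\{|D^m(f-Q_jf)|>C_1a_j\},\qquad\zeta_j=\min\big\{1,\ \big\langle(|f-Q_jf|/A_j-C_1)_+\big\rangle_j\big\}.$$

If $\mathcal J$ is $\{0,\dots,J\}$ or consists of a single nonnegative integer, then

$$\sum_{j\in\mathcal J}2^j\Big(|B_j|+\int\zeta_j\Big)\le C.$$

The bound on the whole sum, and not merely on each term, is what prevents an extra logarithm when $\gamma=\gamma'$.

**Lemma 3.4.** For $f\in\mathcal F$, let $H=D^mQ_Jf$ in Case I and $H=0$ in Case II. Put $\sigma_j=\sum_{l=J}^j2^{\lambda l}$. Then

$$|\{|D^mf-H|>C\sigma_j\}|\le C2^{-j}\qquad(j\ge J).$$

In Case I, also $\langle|f-Q_Jf|\rangle_J\le CA_J$ on every cell.

Both lemmas are proved in the Appendix.

**Proof of Theorem 2.** *Step 1: one block.* Fix $j\le J$ and $R\in\mathcal G_j$. By Lemma 3.2(c), some $Lh_{ij}$ is at most $1$ for large $n$, so $|R|\ge LV_j$. The eigenvalues of $E\Gamma$ lie in $[C_0^{-1},C_0]$. The entries of $\Gamma$ have variance at most $C/(n_j|R|)\le C/L$, with $C$ independent of $L$. By Chebyshev's inequality, we can fix $L$ so that a block is irregular with probability at most $2^{-8}$.

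Call a block *noisy* if $|[\phi(Y-f)]|>C_2A_j$, and *biased* if $[1_R(|f-Q_jf|-C_1A_j)_+]>C_2A_j$. By (ii) and (iii),

$$P(\text{noisy})\le\frac C{C_2^2A_j^2n_j|R|},\qquad P(\text{biased})\le\frac{C_0}{C_2}\big\langle(|f-Q_jf|/A_j-C_1)_+\big\rangle_j.$$

By Lemmas 3.2(c) and 3.4, we can fix $C_2$ so that $P(\text{noisy})\le2^{-8-\alpha_+j}$ and $P(\text{biased})\le\zeta_j$, and so that $P(\text{biased})\le2^{-8}$ at level $J$ in Case I.

Suppose a block has none of the three defects. We have

$$\widehat\pi-Q_jf=\phi^T\Gamma^{-1}\big([\phi(Y-f)]+[\phi(f-Q_jf)]\big)\quad\text{on }R.$$

Since $\phi$ is bounded and $[1_R]=\Gamma_{11}\le2C_0$, the coefficient vector has norm at most $CA_j$. Therefore $\sup_R|D^m(\widehat\pi-Q_jf)|\le C_3a_j$.

*Step 2: one level.* Call $R$ *corrupt* if at least $k_j$ blocks are noisy or at least $k_j$ are biased. Among $6k$ independent events of probability at most $\varepsilon$, at least $k$ occur with probability at most $(64\varepsilon)^k$. Apply this to the irregular and noisy blocks, and apply Markov's inequality to the number of biased blocks. This gives

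$$P(R\text{ idle})\le4^{-k_j},\qquad P(R\text{ corrupt})\le4^{-j}+6\zeta_j.\tag{3.3}$$

If $R$ is neither idle nor corrupt, more than half of the blocks have no defect, so the median is within $C_3a_j$ of $D^mQ_jf$ throughout $R$.

Let $F_j=\{x:D^mf(x)\notin I_j(x)\}$ and take $L'\ge C_1+C_3$. For $j<J$, the set $F_j$ lies in the union of $B_j$ and the corrupt cells. By (3.3) and Lemma 3.3,

$$\sum_{j<J}2^jE|F_j|\le C.\tag{3.4}$$

*Step 3: the last level.* In Case I, let $\mathcal E$ be the event that no cell of $\mathcal G_J$ is idle or corrupt. There are at most $C2^J$ cells, and each defect has probability at most $2^{-8}$ in each block. So $P(\mathcal E^c)\le C2^J4^{-J}\to0$. In Case II, let $\mathcal E$ be the sure event.

On $\mathcal E$ we have $\|M_J-H\|_\infty\le C_3a_J$. Lemma 3.4 therefore gives

$$|\{|M_J-D^mf|>C_4\sigma_j\}|\le C2^{-j}\qquad(j\ge J),\tag{3.5}$$

with $C_4$ independent of $L'$. Enlarge $L'$ so that $b_J\ge C_4\sigma_J$. Neither $L$ nor $L'$ depends on $q$.

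Put $e=|\widehat T_n-D^mf|$. On $\mathcal E$ we have $e\le b_J+|M_J-D^mf|$. If $q=\infty$, then $\lambda<0$ and $\sigma_j\le C2^{\lambda J}$. Letting $j\to\infty$ in (3.5) gives $\|e\|_\infty\le C\psi_n$ on $\mathcal E$, as required.

Now let $q<\infty$. On $\mathcal E$ we have $e\le2b_J$ off $F_J$, and $e\le2|M_J-D^mf|$ on $F_J$. Since $\sigma_{J+t}\le(t+1)2^{\lambda J+\lambda_+t}$ and $\lambda_+q<1$, (3.5) yields

$$\int_{F_J}e^q\le C\sum_{j\ge J}2^{-j}\sigma_{j+1}^q\le C2^{(\lambda q-1)J}\le C\psi_n^q\quad\text{on }\mathcal E.\tag{3.6}$$

*Step 4: all levels together.* Put $\Omega_j=\{|\widehat T^{(j)}-D^mf|>2b_j\}$, and let $O_j$ be the union of the idle cells of $\mathcal G_j$. Since $b_{j-1}\le b_j$,

$$\Omega_j\subset F_j\cup(O_j\cap\Omega_{j-1})\qquad(1\le j<J).$$

If $\alpha\le0$, then (3.3) gives $E|\Omega_j|\le E|F_j|+4^{-j}$. If $\alpha>0$, the levels use independent data, so $E|\Omega_j|\le E|F_j|+\frac14E|\Omega_{j-1}|$. In both cases (3.4) implies

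$$\sum_{j<J}2^jE|\Omega_j|\le C.\tag{3.7}$$

Projection onto an interval containing $D^mf(x)$ cannot increase the distance to $D^mf(x)$. Hence, for $j<J$,

$$\{e>2b_j\}\setminus F_J\subset\Omega_j\cup\bigcup_{j<l<J}F_l.$$

It follows that, on $\mathcal E$,

$$\int_{\mathcal D\setminus F_J}e^q\le(2b_0)^q+\sum_{j<J}(2b_{j+1})^q\Big(|\Omega_j|+\sum_{j<l<J}|F_l|\Big).$$

By Lemma 3.2(b), $b_j^q\le C2^j\psi_n^q$. Combining this with (3.4), (3.6) and (3.7) gives $E(1_{\mathcal E}\|e\|_q^q)\le C\psi_n^q$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 3.** Order the coordinates so that $m_1,\dots,m_s>0$, and put $u=|m|+1\ge3$. Let $k$ be the least integer exceeding $2+2s/u$. Then $k\in\{3,4\}$ and $s+k\le d$. Write $x'=(x_{s+1},\dots,x_{s+k})$.

For a large integer $\ell$, let $p_i=u$ for $i\le s$ and $p_i=\ell$ otherwise. Let $p'_i=1$ for $s<i\le s+k$ and $p'_i=\ell$ otherwise. As $\ell\to\infty$,

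$$\gamma_p\to\frac1{u(2+s/u)},\qquad\gamma_{p'}\to\frac1{2+k}.$$

Both limits exceed $2/\{u(2+k)\}$. We may therefore fix $\ell$ and $\beta>2/(2+k)$ with $\beta/u<\min(\gamma_p,\gamma_{p'})$. Put $N=\lceil n^\beta\rceil$.

Choose a smooth $\chi$ supported in $[-1,1]^k$ with $\sum_{v\in\mathbb Z^k}\chi^2(y-v)=1$. For independent uniform signs $\xi_v$, define

$$Z(x)=\sum_v\xi_v\chi(Nx'-v),\qquad w(x)=\frac18\prod_{i\le s}\cos\big(2\pi\lfloor N^{1/u}\rfloor x_i\big).$$

Then $EZ(x)=0$, $EZ(x)^2=1$ and $|Z|\le2^{k/2}\le4$. Set

$$g_\xi=1+wZ,\qquad f_\xi=cZ/N,\qquad f_*=cw/N.$$

The function $g_\xi$ lies between $1/2$ and $3/2$, and integration in $x_1$ shows that it is a density. For small $c$ we have $f_\xi\in\mathcal F_{p'}$ and $f_*\in\mathcal F_p$. Moreover,

$$D^mf_\xi=0,\qquad\|D^mf_*\|_2\asymp N^{-1/u}\asymp n^{-\beta/u}.\tag{3.8}$$

Let $\bar P$ and $\bar P_*$ be the laws of the sample under $(f_\xi,g_\xi)$ and $(f_*,g_\xi)$, averaged over $\xi$. The design has the same law under both. Thus $K(\bar P,\bar P_*)$ is the expected information between the conditional laws of the responses. Given the design, the signs have a law proportional to $\prod_lg_\xi(X_l)$. Under $\bar P_*$, the responses are conditionally independent $N(f_*(X_l),1)$ variables.

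Call $X_l$ *isolated* if every other $X'_{l'}$ is farther than $2/N$ from $X_l'$ in the maximum norm. The signs entering $Z(X_l)$ then enter no other $Z(X_{l'})$. Under $\bar P$, the response $Y_l$ is therefore conditionally independent of the other responses. At $X_l=x$, the conditional mean of $Z(X_l)$ is

$$E\{Z(x)(1+w(x)Z(x))\}=w(x).$$

So $Y_l-f_*(X_l)$ is a standard normal variable plus an independent variable $\Delta$ with $E\Delta=0$ and $|\Delta|\le C/N$. Its chi-square divergence from $N(0,1)$ is $Ee^{\Delta\Delta'}-1\le CN^{-4}$, where $\Delta'$ is an independent copy of $\Delta$. This bounds its contribution to the information.

By convexity of $K$, the remaining responses together contribute at most $CN^{-2}$ times their number. The expected number of points that are not isolated is at most $Cn^2N^{-k}$. Hence

$$K(\bar P,\bar P_*)\le C(nN^{-4}+n^2N^{-2-k})\to0,$$

because $\beta>2/(2+k)\ge1/3$. With $\delta=\frac12\|D^mf_*\|_2$, Pinsker's inequality gives, uniformly over estimators,

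$$\bar P(\|\widehat T_n\|_2\ge\delta)+\bar P_*(\|\widehat T_n-D^mf_*\|_2\ge\delta)\ge1-o(1).$$

By (3.8), the theorem holds for any $0<\epsilon<\min(\gamma_p,\gamma_{p'})-\beta/u$. ∎

## APPENDIX

Let $R$ be a rectangle with sides $\eta_i$. Put $\eta^m=\prod\eta_i^{m_i}$, and let $Q_R$ be the projection onto $\Pi$ on $R$. Scaling and compactness in the finite-dimensional space $\Pi$ give, for $\pi\in\Pi$ and $u\in L_1(R)$,

$$\begin{gathered}\eta^m\sup_R|D^m\pi|\le C\sup_R|\pi|,\qquad\sup_R|Q_Ru|\le\frac C{|R|}\int_R|u|,\\ |\pi|\ge c\sup_R|\pi|\ \text{ on at least half of }R.\end{gathered}\tag{A.1}$$

We also use the embedding theorem for intermediate derivatives of Besov, Il'in and Nikol'skii (1978, Section 10), scaled from the unit cube. If $\kappa<1$ and $u,D_1^{p_1}u,\dots,D_d^{p_d}u\in L_1(R)$, then $D^mu\in L_1(R)$ and

$$\eta^m\int_R|D^mu|\le C\Big(\int_R|u|+\sum_i\eta_i^{p_i}\int_R|D_i^{p_i}u|\Big).\tag{A.2}$$

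Fix a Borel version of $f\in\mathcal F$. Let $y$ be the lower corner of $R$. For $z\in(0,1)^d$, let $s_z\in\Pi$ interpolate $f$ on the product of the node sets

$$\{y_i+\eta_i(k+z_i)/p_i:\ 0\le k<p_i\}.$$

Let $\mu$ be Lebesgue measure in $(x,z)$.

**Lemma A.1.** Let $w_i(x)$ be the mean of $|D_i^{p_i}f|$ over the segment of $R$ through $x$ in direction $i$. For every $t>0$,

$$\mu\{(x,z):x\in R,\ |f-s_z|(x)>Ct\}\le C\sum_i|\{x\in R:\eta_i^{p_i}w_i(x)>t\}|.$$

Consequently,

$$\iint_{R\times(0,1)^d}|f-s_z|\,d\mu+\int_R|f-Q_Rf|\le C\sum_i\eta_i^{p_i}\int_R|D_i^{p_i}f|.\tag{A.3}$$

**Proof.** Let $\mathcal I_i$ denote interpolation in $x_i$. Its Lagrange basis is bounded uniformly in $z_i$. On almost every line in direction $i$, the function $f$ has an integrable weak derivative of order $p_i$. Taylor's formula therefore gives $|f-\mathcal I_if|\le C\eta_i^{p_i}w_i$ for almost all $(x,z_i)$. Now

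$$f-s_z=\sum_i\mathcal I_1\cdots\mathcal I_{i-1}(f-\mathcal I_if).$$

The $i$-th term is bounded by a constant times a sum of $p_1\cdots p_{i-1}$ values $|f-\mathcal I_if|(\tilde x)$. Here $\tilde x$ is obtained from $x$ by replacing its first $i-1$ coordinates by nodes. For uniform $(x,z)$, each $\tilde x$ is independent of $z_i$ and is uniform on a subrectangle of relative volume $1/(p_1\cdots p_{i-1})$. A union bound proves the first assertion.

Integrating in $t$ bounds the first term of (A.3). The bound on the second follows from $f-Q_Rf=(f-s_z)-Q_R(f-s_z)$ and (A.1). ∎

**Lemma A.2.** Let $\mathcal J$ be as in Lemma 3.3. Fix $i$ and a power of two $\rho\le1$, and put $\ell_j=\rho\eta_{ij}$. Let $w_{ij}(x)$ be the mean of $|D_i^{p_i}f|$ over the dyadic segment of length $\ell_j$ through $x$ in direction $i$. Then, with $C$ independent of $\rho$,

$$\sum_{j\in\mathcal J}2^j|\{w_{ij}>\tau2^{j/r_i}\}|\le C/\tau\qquad(\tau\ge1).$$

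**Proof.** If $r_i=\infty$, the sets are null. If $1<r_i<\infty$, let $w^*$ be the dyadic maximal function of $|D_i^{p_i}f|$ in direction $i$. The sum is at most $2\int(w^*/\tau)^{r_i}$, and Doob's inequality applies.

Let $r_i=1$ and fix a line in direction $i$. Consider the pairs $(j,I)$ with $j\in\mathcal J$, where $I$ is a dyadic interval of length $\ell_j$ and $\int_I|D_i^{p_i}f|>\tau2^j\ell_j$. Go through the pairs in order of decreasing $j$, and retain a pair if its interval is disjoint from those already retained. Every pair $(j,I)$ then meets a retained pair $(l,I')$ with $l\ge j$.

The dyadic intervals of length $\ell_j$ that meet $I'$ have total length $\max(\ell_j,\ell_l)$. By Lemma 3.2(d), or trivially if $\mathcal J$ has one element,

$$\sum_{j\in\mathcal J,\,j\le l}2^j\max(\ell_j,\ell_l)\le C2^l\ell_l\le\frac C\tau\int_{I'}|D_i^{p_i}f|.$$

Sum over the retained intervals, which are disjoint, and integrate over the lines. ∎

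**Proof of Lemma 3.3.** All sums in $j$ run over $\mathcal J$. Let $\bar p=p_1\cdots p_d$. For an integer $t\ge0$, let $\mathcal G_{jt}$ be the dyadic refinement of $\mathcal G_j$ with sides $\eta_{ij}2^{-t\bar p/p_i}$. Let $s_{jt}$ equal the interpolant $s_z$ on each of its cells, with the same $z$ throughout. Since $\eta_{ij}^{p_i}\le CA_j2^{-j/r_i}$, Lemmas A.1 and A.2 give

$$\sum_j2^j\mu\{|f-s_{jt}|>C\tau2^{-t\bar p}A_j\}\le C/\tau\qquad(\tau\ge1).$$

On each cell of $\mathcal G_{j,t+1}$, let $U_{jt}$ be the supremum over that cell of $|s_{j,t+1}-s_{jt}|/(C'2^{-t\bar p}A_j)$. For a sufficiently large constant $C'$, the last property in (A.1) yields

$$\sum_j2^j\mu\{U_{jt}>\tau\}\le C/\tau\qquad(\tau\ge1),\tag{A.4}$$

uniformly in $t$.

For fixed $j$, (A.2) and (A.3) show that $f-s_{jt}$ and $D^m(f-s_{jt})$ have $L_1(\mu)$ norms $O(2^{-t\bar p(1-\kappa)})$. Both therefore tend to zero almost everywhere as $t\to\infty$. Put

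$$\tau_t=2^{t\bar p(1-\kappa)/2},\qquad W_j=\sum_{t\ge0}\tau_t^{-1}U_{jt}1\{U_{jt}>\tau_t\}.$$

Telescoping and (A.1) give, almost everywhere,

$$\frac{|f-s_{j0}|}{A_j}+\frac{|D^m(f-s_{j0})|}{a_j}\le C\sum_t\tau_t^{-2}U_{jt}\le C(1+W_j).$$

Since $Q_jf-s_{j0}=Q_j(f-s_{j0})$, another use of (A.1) gives

$$\frac{|f-Q_jf|}{A_j}+\frac{|D^m(f-Q_jf)|}{a_j}\le C_*(1+W_j+\langle W_j\rangle_j).$$

Take $C_1=3C_*$. On a cell where $\langle W_j\rangle_j\le1$, the set $B_j$ lies in $\{W_j>1\}$ and $\zeta_j\le C_*\langle W_j\rangle_j$. On the other cells, use $1_{B_j}+\zeta_j\le2$. Thus

$$|B_j|+\int\zeta_j\le C\int\min(1,\langle W_j\rangle_j)\,d\mu.\tag{A.5}$$

Each cell of $\mathcal G_j$ consists of $N_t=2^{(t+1)\bar pS}$ cells on which $U_{jt}$ is constant. Treating separately the cells of $\mathcal G_j$ on which $U_{jt}$ somewhere exceeds $N_t\tau_t$, we get

$$\begin{aligned}&\int\min\big(1,\tau_t^{-1}\langle U_{jt}1\{U_{jt}>\tau_t\}\rangle_j\big)\,d\mu\\&\qquad\le N_t\,\mu\{U_{jt}>N_t\tau_t\}+\tau_t^{-1}\int U_{jt}1\{\tau_t<U_{jt}\le N_t\tau_t\}\,d\mu.\end{aligned}$$

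Multiply by $2^j$ and sum over $j$. By (A.4), the first term contributes at most $C/\tau_t$. In the second term, split $(\tau_t,N_t\tau_t]$ into $\log_2N_t$ dyadic ranges; each contributes at most $C/\tau_t$. Since $\min(1,\cdot)$ is subadditive, (A.5) gives

$$\sum_j2^j\Big(|B_j|+\int\zeta_j\Big)\le C\sum_{t\ge0}\frac{t+1}{\tau_t}\le C.\qquad∎$$

**Proof of Lemma 3.4.** Let $j\ge J$. By Lemma 3.3 with $\mathcal J=\{j\}$, we have $|D^m(f-Q_jf)|\le C2^{\lambda j}$ outside a set of measure $C2^{-j}$. It remains to bound $D^mQ_jf-H$.

Suppose that $\nu>1$. Then $\alpha=1/r_0$ and $H=0$. By (A.1),

$$|D^mQ_jf|\le C2^{(\lambda-\alpha)j}\langle|f|\rangle_j.$$

Since $\|\langle|f|\rangle_j\|_{r_0}\le1$, we have $\langle|f|\rangle_j\le2^{\alpha j}$ outside a set of measure at most $2^{-j}$. This proves the lemma when $\nu>1$.

Suppose that $\nu=1$. Say that a dyadic grid has *type $l$* if its sides are $\asymp2^{-\nu_il}$. Its cells then have volume $\asymp2^{-l}$. By (A.3) and Hölder's inequality, every such cell $R$ satisfies

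$$\frac1{|R|}\int_R|f-Q_Rf|\le C\sum_i2^{(1/r_i-\nu_ip_i)l}\le C2^{\alpha l}.\tag{A.6}$$

The grid $\mathcal G_l$ has type $l$ for $l\ge J$, so (A.6) proves the last assertion of the lemma.

Overlapping cells $R,R'$ of types $l$ and $l+1$ intersect in a rectangle with comparable sides. By (A.6), the mean of $|Q_Rf-Q_{R'}f|$ over this rectangle is at most $C2^{\alpha l}$. Hence (A.1) gives

$$|D^mQ_Rf-D^mQ_{R'}f|\le C2^{\lambda l}\quad\text{on }R\cap R'.\tag{A.7}$$

In Case I, summing (A.7) over $J\le l<j$ gives $\|D^mQ_jf-H\|_\infty\le C\sigma_j$.

In the remaining situation, $\lambda\ge\alpha>0$ and $H=0$. Choose grids of types $0,\dots,j$, beginning with $\{\mathcal D\}$ and ending with $\mathcal G_j$. Since $\|D^mQ_{\mathcal D}f\|_\infty\le C\|f\|_1\le C$, summing (A.7) gives $\|D^mQ_jf\|_\infty\le C2^{\lambda j}\le C\sigma_j$. ∎
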